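\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Refine}{\textnormal{\textsc{Refine}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Four Regenerative Particles Suffice for Smooth Bandit Problems}
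\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regenerative particle Thompson sampling was introduced to handle general bandit models with a fixed population of particles. Whether some regeneration rule has a regret guarantee was left open. We give such a rule. It carries four particles from round to round, whatever the dimension $d$ and the horizon $T$. It stores no data and no matrix, and it calls the model at most six times per round. For smooth models with arbitrary action sets and i.i.d.\ contexts, its regret is $\widetilde O(\sqrt T)$ whenever the true parameter is identifiable to first order, up to observational equivalence. No convexity is assumed, and the condition holds at almost every parameter of a compact real-analytic model. Without the condition, five particles attain regret $\widetilde O(T^{(d+2)/(d+4)})$. Neither exponent can be improved in the worst case, even with unlimited memory and computation.
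\end{abstract}

\section{Introduction} \label{sec:intro}

In a parametric bandit problem, a player knows how observations depend on actions and on a parameter, but must learn the parameter while collecting rewards. \emph{Thompson sampling} (TS) \cite{Thompson} acts optimally for a draw from the posterior distribution. Outside conjugate families, that distribution is expensive to maintain. Particle methods keep a few candidate parameters instead and ask very little of the model: the likelihood of an observation, and the best action for a given parameter.

Zhou, Hajek, Choi and Walid \cite{ZHCW} studied this approach for general models. They observed that static particles can have linear regret and that most of them end up with negligible weight. They proposed \emph{regenerative particle Thompson sampling} (RPTS), in which those particles are replaced by isotropic perturbations around the survivors. Their evidence for RPTS is empirical, and they ask for regeneration strategies with theoretical guarantees.

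Three obstacles face a population of fixed size. The likelihood may have many modes, so the population may settle in a wrong one. Regret of order $\sqrt T$ may require very different precision in different directions, and fewer than $d$ particles cannot represent a nonsingular covariance in $\sR^d$. Finally, a newborn particle cannot be checked against past observations, because they are gone. This paper shows that four particles overcome all three.

Our contributions are as follows.
\begin{itemize}
\item We give an algorithm, \emph{four-particle sampling} (FPS), with regret $\widetilde O(\sqrt T)$ in every smooth model whose true parameter is regular (Theorem \ref{thm:main}). The coefficient of $\sqrt T$ is polynomial in $d$ and in a local condition number. Nonconvexity costs only an additive term that is polylogarithmic in $T$.
\item We show that almost every parameter of a compact real-analytic model is regular, even if the model is nowhere identifiable (Corollary \ref{cor:analytic}).
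\item We determine the price of dropping regularity. Five particles attain the minimax exponent $(d+2)/(d+4)$ (Theorem \ref{thm:irregular}). Even with two actions, regret $\widetilde O(\sqrt T)$ then requires about $T^{d/4}$ model calls per round (Proposition \ref{prop:lower}).
\end{itemize}

FPS keeps the outline of RPTS. Every action is optimal for some particle, and new particles are prior draws or isotropic perturbations of survivors. Its selection rules are different, and it does not try to approximate the posterior. We prove nothing about the particular rule of \cite{ZHCW}.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} fixes the model. Section \ref{sec:FPS} presents FPS and its guarantee, Section \ref{sec:irregular} treats irregular parameters, and Section \ref{sec:conclusions} lists open questions. Proofs are in the appendices.

\section{Related Work} \label{sec:related}

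TS over a finite parameter set is analyzed in \cite{GMM} when the set contains the truth. The long-run behavior when it does not is studied in \cite{ZHCW,DCQ}. In \cite{Kawale}, particles are moved by an MCMC kernel built for matrix factorization.

Ensemble sampling \cite{LuVanRoy} is the best understood population method. For linear bandits it attains $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret with order $d\log T$ members \cite{JLS}. This was recently reduced to order $d\log d+d\log\log T$ in \cite{HwangOh}, which also discusses the $\Omega(d)$ lower bound for that method. One optimization call per round suffices for minimax regret in linear bandits with a fixed action set, using $O(d^2)$ storage \cite{OneCall}. Sketching \cite{KCC} reduces storage at a cost that depends on the spectrum of the data. All of these results are for linear models. We know of no earlier $\widetilde O(\sqrt T)$ guarantee for general nonconvex models with a population independent of $d$ and $T$.

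For nonlinear models, the closest work is \cite{LiuWang}. It explores for order $\sqrt T$ rounds, calls a global regression oracle on the stored data, and then runs a linearized confidence-bound method with a $d\times d$ matrix. We use the same plan of a pilot estimate followed by linearization, but must carry out both halves without the data, the oracle or the matrix. Online estimation with finitely many particles under multimodal likelihoods is studied in \cite{GerberHeine}, without actions or regret.

Several of our tools are classical. Stage 2 of FPS is a form of simultaneous perturbation stochastic approximation \cite{Spall}, analyzed through the passage from quadratic growth to a gradient inequality (see \cite{RB}). Stage 3 uses Barker's acceptance rule \cite{Barker}, spherical smoothing \cite{FKM}, and the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. Its Gibbs distribution is related to the universal barrier \cite{NN}; see \cite{Levy} for other perturbations adapted to the action set. The upper bound in Section \ref{sec:irregular} combines the discarding of candidates from infinite-armed bandits \cite{Berry} with local linear learners as in \cite{LWS}. The lower bounds follow \cite{ACFS} and the hide-and-seek construction of \cite{Shamir}.

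\section{Setup and Preliminaries} \label{sec:setup}

\subsection{Stochastic bandit problem}

In round $t$ the player receives a context $c_t$, drawn i.i.d.\ from an unknown distribution. The player chooses an action $a_t$, observes $Y_t\sim P_{\theta^*}(\cdot\,|\,c_t,a_t)$, and earns $R_t=R(Y_t,c_t)$. The densities $P_\theta$, $\theta\in\sR^d$, are known and $\theta^*$ is not. The sets of contexts, actions and observations are arbitrary. A single context gives the basic problem of \cite{ZHCW}.

Let $\mu(\theta;c,a)$ be the mean reward under $\theta$. Let $A(\theta,c)$ be a measurable maximizer over $a$, and $V_c(\theta)$ the maximum. A \emph{particle} is a point of $\sR^d$. To \emph{follow} a particle $\vartheta$ means to play $A(\vartheta,c_t)$. A \emph{model call} evaluates $P_\theta$, $\mu$, $A$ or $V_c$ at one particle in the current context. Define
\[
\bar\mu(\theta,\vartheta)=\E_c\,\mu(\theta;c,A(\vartheta,c)),\qquad V(\theta)=\bar\mu(\theta,\theta),\qquad \gap_\theta(\vartheta)=V(\theta)-\bar\mu(\theta,\vartheta)\ge0 .
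\]
The regret is $\Reg(T)=TV(\theta^*)-\E\sum_{t\le T}R_t$. The horizon $T\ge3$ is known; doubling removes this requirement. We write $L=\ln T$ and $\abs{\cdot}$ for the Euclidean norm. The letters $\xi$ and $\zeta$ always denote fresh uniform draws from the unit sphere and the unit ball, respectively.

\begin{assumption}[Smooth rewards] \label{as:reward}
For all $c$ and $a$, the function $\mu(\cdot\,;c,a)$ is bounded by $1$ in absolute value, is $1$-Lipschitz, and has a $1$-Lipschitz gradient. Under each $P_\theta(\cdot\,|\,c,a)$, the centered reward is $1$-sub-Gaussian.
\end{assumption}

\subsection{Divergence and regular parameters}

Fix a prior $\pi_0$ with a continuous positive density on $\sR^d$. In a \emph{scouting round}, the player follows a fresh draw from $\pi_0$. Write $\ell(\theta)=\ln P_\theta(Y|c,a)$ for the log-likelihood in such a round. The \emph{divergence} of a particle and the set of particles equivalent to the truth are
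\[
D(\theta)=\E[\ell(\theta^*)-\ell(\theta)]\ge0,\qquad \calZ=\{\theta:D(\theta)=0\}.
\]
Thus $D$ is the KL measure of fitness used in \cite{ZHCW}, averaged over the actions that the prior recommends.

\begin{assumption}[Smooth likelihood] \label{as:lik}
There are a constant $B\ge1$ and a function $M=M(c,a,Y)\ge0$ with $\E e^M\le2$ in a scouting round, such that $\abs{\ell(\theta)-\ell(\theta')}\le M\min\{\abs{\theta-\theta'},B\}$ for all $\theta,\theta'$. The second and third derivatives of $D$ exist and have operator norm at most $1$.
\end{assumption}

\begin{definition}[Regular parameter]
Let $0<\rho\le\kappa\le1$. The parameter $\theta^*$ is \emph{$(\kappa,\rho)$-regular} if
\[
D(\theta)\ge\kappa\min\{\dist(\theta,\calZ),\rho\}^2\qquad\text{for all }\theta\in\sR^d .
\]
It is \emph{regular} if this holds for some $\kappa$ and $\rho$.
\end{definition}

The function $D$ may have any number of local minima. The set $\calZ$ may be disconnected or have positive dimension.

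\begin{example}[Models on a box] \label{ex:box}
Let the original parameter lie in $[-1,1]^d$. Let the observation consist of a fixed number of independent Bernoulli, unit-variance Gaussian or exponential variables. Suppose their means have three uniformly bounded derivatives and stay in a compact subset of $(0,1)$, $\sR$ or $(0,\infty)$, respectively. Let the reward be bounded, or be a Gaussian observation itself. Substitute $\sin(\theta_i/s)$ for the $i$th coordinate, with $s$ large, and rescale the reward. The result is a periodic model on $\sR^d$ satisfying Assumptions \ref{as:reward} and \ref{as:lik}. With means restricted in this way, this covers the Bernoulli, max-Bernoulli, linear and network slicing models of \cite{ZHCW}. It also covers low-rank factorizations and neural networks with $\tanh$ activations.

If the model is identifiable on the box from scouting rounds, with nonsingular Fisher information, then $D$ dominates a multiple of the squared distance to the truth in the original coordinates. In that case one pair $(\kappa,\rho)$ serves all parameters in a compact subset of the open box.
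\end{example}

\section{FPS: Four-Particle Sampling} \label{sec:FPS}

FPS is shown in Algorithm \ref{alg:FPS}. Throughout, $\Lambda$ is a sufficiently large absolute constant, $D_0=\kappa\rho^2/2$, and $p>0$ is a lower bound on $\pi_0\{D\le D_0/4\}$. Since $D(\theta)\le\abs{\theta-\theta^*}^2/2$, this set contains the ball of radius $\sqrt{D_0/2}$ around $\theta^*$.

\begin{algorithm}[ht]
\caption{Four-particle sampling (FPS)} \label{alg:FPS}
\textbf{Inputs}: $T,B,\kappa,\rho,p$ \\
\textbf{Initialization}: $r\gets T^{-1/4}$, \ $m\gets\lceil\Lambda B^2L/D_0^2\rceil$, \ $\sigma^2\gets\kappa^2r^2/(\Lambda dL)$, \ $x\sim\pi_0$
\begin{algorithmic}[1]
\For{$\lceil L/p\rceil$ repetitions} \Comment{Stage 1}
\State Draw $x'\sim\pi_0$ and play $m$ scouting rounds
\State If the sum of $\ell(x')-\ell(x)$ over these rounds exceeds $mD_0/8$, set $x\gets x'$
\EndFor
\For{$\lceil4dL/(\kappa\sigma^2)\rceil$ scouting rounds} \Comment{Stage 2}
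\State Generate the pair $x\pm\sigma\xi$ with equal weights, and update the weights by Bayes' rule
\State $x\gets$ the weighted mean of the pair
\EndFor
\State $x\gets\Refine(x,r)$ \Comment{Stage 3}
\State In each remaining round, follow $x+r^2\zeta$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Refine(\hat\theta,r)$} \label{alg:refine}
\textbf{Initialization}: $\bar r\gets\Lambda d^{3/2}Lr$, \ $x\gets\hat\theta$, \ $\epsilon\gets r$
\begin{algorithmic}[1]
\While{$\epsilon\ge\bar r^2$} \Comment{one phase}
\State $\delta\gets dr\epsilon$, \ $n\gets\lceil\Lambda dL/\epsilon^2\rceil$, \ $u\gets\delta\zeta$, \ $x^+\gets\hat\theta$
\For{$n$ rounds, with current context $c$}
\State Draw a uniform sign $s$, play $a=A(x+s(u+\delta\zeta),c)$, and receive the reward $R$
\State $x^+\gets x^++\frac{s}{n\epsilon}\big(R-\mu(\hat\theta;c,a)\big)u$
\State $w\gets u+\delta\xi$
\State $h\gets\frac12\big[V_c(x+w)+V_c(x-w)-V_c(x+u)-V_c(x-u)\big]$
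\State If $\abs w\le\bar r$, set $u\gets w$ with probability $\frac12-\frac{h}{4\epsilon}$
\EndFor
\State $x\gets x^+$, \ $\epsilon\gets\epsilon/2$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

Stage 1 finds a correct basin by regenerating from the prior. Stage 2 regenerates isotropically around the weighted mean, as RPTS does, and brings the survivor within $r=T^{-1/4}$ of $\calZ$. Following that survivor could still cost order $T^{3/4}$, and Stage 3 removes this loss. Its four particles are $\hat\theta$, $x$, $x+u$ and $x^+$. Apart from a few scalars, nothing else is kept between rounds. Each round takes $O(d)$ arithmetic operations and at most six model calls, in addition to the random draws.

\begin{theorem}[Regret of FPS] \label{thm:main}
Suppose Assumptions \ref{as:reward} and \ref{as:lik} hold and $\theta^*$ is $(\kappa,\rho)$-regular. For an absolute constant $C$, FPS satisfies
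\[
\Reg(T)\le C\Big(d^4L^3+\frac{d^2L^2}{\kappa^3}\Big)\sqrt T+\frac{CB^2L^2}{p\,D_0^2}.
\]
\end{theorem}

The bound does not depend on the number of actions, on reward gaps, or on the shape of the action set. It is uniform over parameters that share $\kappa$, $\rho$ and $p$, so it also bounds the Bayesian regret for every distribution on such parameters. The order $\sqrt T$ is already necessary for two Bernoulli arms \cite{ACFS}. The factor $1/p$, which can be exponential in $d$, does not multiply $\sqrt T$.

The next result removes the regularity hypothesis for almost every parameter. Let $\nu$ be the product of the law of $(c,a)$ in a scouting round and the dominating measure on observations, and let $\Psi(\theta)=\sqrt{P_\theta}\in L^2(\nu)$.

\begin{corollary}[Analytic models] \label{cor:analytic}
Suppose the model is periodic in each coordinate, Assumptions \ref{as:reward} and \ref{as:lik} hold for every $\theta^*$, and $\Psi$ is real-analytic. Then Lebesgue-almost every $\theta^*$ is regular. For each such $\theta^*$, FPS with $\kappa=\rho=1/L$ and $p=L^{-2d}$ has regret $O(\sqrt T\ln^5T)$ as $T\to\infty$.
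\end{corollary}

In Example \ref{ex:box}, $\Psi$ is analytic whenever the means extend to uniformly bounded holomorphic functions on a fixed complex neighborhood of the box.

The main work is in the following guarantee for Stage 3, which does not involve the likelihood.

\begin{proposition}[Squaring the error] \label{prop:refine}
Suppose Assumption \ref{as:reward} holds, $1/T\le r\le1$, and $\abs{\hat\theta-\theta^*}\le r$. Run to completion, $\Refine(\hat\theta,r)$ takes at most $r^{-4}$ rounds and has expected regret at most $9r^{-2}$. With probability at least $1-T^{-9}$, its output $x$ satisfies
\[
\gap_{\theta^*}(x+y)\le2\Lambda^3d^4L^3r^2\qquad\text{for all }\abs y\le r^2 .
\]
\end{proposition}

Here is the idea. Put
\begin{equation} \label{eq:F}
F(u)=\tfrac12\big[V(x+u)+V(x-u)\big]-V(x).
\end{equation}
Steps 6--8 of Algorithm \ref{alg:refine} approximate a reversible chain with stationary density proportional to $e^{-F/\epsilon}$. The mutations are isotropic, but selection keeps $u$ short in the directions that separate nearly optimal policies. The trajectory of $u$ thus has the shape that a covariance matrix would otherwise record. Ignoring the boundary, integration by parts gives $\E[u\nabla F(u)^{\top}]=\epsilon I$. The signed residual in Step 5 has mean close to $\ip{\nabla F(u),\theta^*-\hat\theta}$. Hence $x^+$ estimates $\theta^*$ with no matrix to invert.

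The chain is not convex in its potential, and it is not run long enough to reach stationarity. The proof therefore uses time reversal to establish the identity along the sample path, with no bound on the mixing time.

\section{Problems Without Regularity} \label{sec:irregular}

Without regularity, the likelihood need not lead a particle toward the truth. We then regenerate the whole population at random and discard it as soon as its rewards fall behind a target. The fifth particle is the best output found so far.

\begin{algorithm}[ht]
\caption{Five-particle sampling} \label{alg:five}
\textbf{Inputs}: $T$, and $B\ge1$ such that $\theta^*\in[0,B]^d$ \\
\textbf{Initialization}: target $\alpha\gets-1$
\begin{algorithmic}[1]
\For{$r=1,\frac12,\frac14,\dots$, ending with the first $r\le T^{-1/(d+4)}$} \Comment{one level}
\State $m\gets r^{-4}$, \ $\Delta\gets\Lambda^4d^4L^3r^2$
\For{$\lceil2L(B\sqrt d/r)^d\rceil$ trials}
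\State Draw $\hat\theta$ uniformly from $[0,B]^d$ and set $x\gets\Refine(\hat\theta,r)$
\State Follow $x+r^2\zeta$ for $m$ rounds; their average reward is the score of $x$
\State Throughout Steps 4--5, abandon the trial once its sum of $\alpha-R_t$ exceeds $\Delta m$
\EndFor
\State If some trial was completed: $x^\star\gets$ the output with the best score, \ $\alpha\gets$ that score $-\,\Delta/4$
\EndFor
\State In each remaining round, follow $x^\star+r^2\zeta$ (with $x^\star=0$ if it was never set)
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:irregular}
Under Assumption \ref{as:reward} alone, Algorithm \ref{alg:five} has $\Reg(T)\le C_{d,B}\,L^4\,T^{(d+2)/(d+4)}$ for every $\theta^*\in[0,B]^d$, where $C_{d,B}$ depends only on $d$ and $B$.
\end{theorem}

\begin{proposition}[Lower bounds] \label{prop:lower}
There is an absolute constant $c_0>0$ such that, for all $d$ and $T$, each of the following holds for some model satisfying Assumption \ref{as:reward}.
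\begin{itemize}
\item[(a)] Every algorithm has $\Reg(T)\ge c_0T^{(d+2)/(d+4)}$ for some $\theta^*\in[0,1]^d$.
\item[(b)] For a given integer $1\le N\le T^{d/4}$, the model has two actions, and every algorithm that sees each context only through at most $N$ model calls has $\Reg(T)\ge c_0T(NT)^{-2/(d+4)}$ for some $\theta^*\in[0,1]^d$.
\end{itemize}
\end{proposition}

The bound in (b) holds on average over a finite set of parameters, for which exact TS has Bayesian regret $\widetilde O(\sqrt{dT})$ by \cite{Neu}. So a fixed population cannot match TS in every smooth model, and Theorem \ref{thm:main} needs some hypothesis such as regularity.

\section{Conclusions and Future Work} \label{sec:conclusions}

With suitable selection rules, the number of particles need not grow with the dimension or the horizon. A constant population attains the optimal exponent of $T$ for smooth models, both with and without regularity.

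We have not optimized the powers of $d$ and $L$, and the constants in the proofs are too large to recommend for practice. It remains open whether the guarantee extends to contexts that are not i.i.d., and whether $\widetilde O(\sqrt T)$ regret is possible at every parameter of an analytic model. It would also be useful to merge the three stages into a single rule.

\appendix

\section{Proof of Proposition \ref{prop:refine}} \label{app:refine}

In this section $O(\cdot)$ hides absolute constants that do not depend on $\Lambda$. By Assumption \ref{as:reward}, each $\bar\mu(\cdot,\vartheta)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient, denoted $\nabla\bar\mu(\cdot,\vartheta)$. So $V=\max_\vartheta\bar\mu(\cdot,\vartheta)$ is $1$-Lipschitz and differentiable almost everywhere. Where it is differentiable,
\begin{equation} \label{eq:envelope}
\nabla V(\theta)=\nabla\bar\mu(\theta,\theta),
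\end{equation}
because $V-\bar\mu(\cdot,\theta)$ attains its minimum at $\theta$.

\begin{definition}
A particle $x$ is \emph{$\Delta$-accurate} if $\abs{x-\theta^*}\le\bar r$ and, for every $\vartheta$,
\[
\gap_x(\vartheta)\le2\gap_{\theta^*}(\vartheta)+\Delta,\qquad \gap_{\theta^*}(\vartheta)\le2\gap_x(\vartheta)+\Delta .
\]
\end{definition}

The lemmas below concern one phase, conditionally on the past. Set $\Delta=\Lambda dL\epsilon$ and assume that the center $x$ is $\Delta$-accurate. Put $\gamma=\delta/\epsilon=dr$. In any phase, $\bar r^2\le\epsilon\le r$. This gives $\Lambda^2d^3L^2r\le1$, hence $T\ge\Lambda^2$ and $\gamma\le1$. It also gives
\begin{equation} \label{eq:scales}
\begin{gathered}
\delta\le\epsilon\le\bar r/\Lambda,\qquad \bar r/\delta\le T^2,\qquad r\bar r\le\epsilon/\Lambda,\qquad \gamma r+\gamma^3\le\epsilon/\Lambda,\\
n\le T^4,\qquad n\gamma^6\le1,\qquad n\delta^2\le2\bar r^2/(\Lambda L).
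\end{gathered}
\end{equation}

Let $u_0,\dots,u_n$ be the successive values of $u$. The function $F$ in \eqref{eq:F} is even and $1$-Lipschitz, with $F(0)=0$. In Step 8 we have $\abs h\le\delta\le\epsilon$, so the acceptance probability is well defined. It is affine in $h$, and each context is fresh. Therefore $(u_k)$ is a Markov chain on the ball of radius $\bar r$. It proposes $w=u+\delta\xi$ and, if $\abs w\le\bar r$, accepts with probability
\[
\beta(u,w)=\frac12-\frac{F(w)-F(u)}{4\epsilon}.
\]
Let $G(u)=\E\nabla F(u+\delta\zeta)$. The divergence theorem gives $\E[\xi F(u+\delta\xi)]=(\delta/d)G(u)$, so
\begin{equation} \label{eq:drift}
\E[\xi\,\beta(u,u+\delta\xi)]=-\frac{\delta}{4d\epsilon}G(u).
\end{equation}

\begin{lemma} \label{lem:geometry}
For any particles $\vartheta,\vartheta'$, let $v=\nabla\bar\mu(x,\vartheta)-\nabla\bar\mu(x,\vartheta')$. Then for every $u\in\sR^d$,
\[
\abs{\ip{v,u}}\le2F(u)+\abs u^2+\gap_x(\vartheta)+\gap_x(\vartheta').
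\]
In particular, $F(u)\ge-\abs u^2/2$.
\end{lemma}

\begin{proof}
By Taylor's theorem,
\[
V(x+u)\ge\bar\mu(x+u,\vartheta)\ge V(x)-\gap_x(\vartheta)+\ip{\nabla\bar\mu(x,\vartheta),u}-\abs u^2/2 .
\]
Add the same inequality for $-u$ and $\vartheta'$. This bounds $\ip{v,u}$, and replacing $u$ by $-u$ bounds its negative. For the last claim take $\vartheta=\vartheta'=x$.
\end{proof}

\begin{lemma} \label{lem:cost}
The expected regret of the phase is at most $2\Delta n$. With probability at least $1-T^{-12}$, we have $\abs{u_k}\le\bar r/2$ for all $k\le n$.
\end{lemma}

\begin{proof}
By \eqref{eq:envelope} and Taylor's theorem, for almost every $y$,
\[
\gap_x(x+y)\le V(x)-V(x+y)+\ip{\nabla V(x+y),y}+\abs y^2/2 .
\]
Average this over $\pm y$ and use $F(y)\ge-\abs y^2/2$. The average of $\gap_x(x\pm y)$ is then at most $\ip{y,\nabla F(y)}+\abs y^2$. Taking $y=u_k+\delta\zeta$, the particle $\vartheta_k$ followed in round $k$ of the phase satisfies
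\begin{equation} \label{eq:gapG}
0\le\E[\gap_x(\vartheta_k)\mid u_k]\le\ip{u_k,G(u_k)}+4\epsilon .
\end{equation}
A proposal that is refused because $\abs w>\bar r$ would have increased $\abs u$. Hence \eqref{eq:drift} gives
\begin{equation} \label{eq:energy}
\E\big[\abs{u_{k+1}}^2-\abs{u_k}^2\mid u_k\big]\le\delta^2\Big(1-\frac{\ip{u_k,G(u_k)}}{2d\epsilon}\Big).
\end{equation}
Summing and using $\abs{u_0}\le\delta$, we get $\sum_{k<n}\E\ip{u_k,G(u_k)}\le2d\epsilon(n+1)$. By \eqref{eq:gapG} and the accuracy of $x$, the expected regret is at most $(16d\epsilon+\Delta)n\le2\Delta n$.

By \eqref{eq:gapG}, the right side of \eqref{eq:energy} is at most $3\delta^2$. The increments of $\abs{u_k}^2$ are bounded by $2\bar r\delta$ in absolute value. The maximal Azuma--Hoeffding inequality and \eqref{eq:scales} show that, with probability at least $1-T^{-12}$,
\[
\max_k\abs{u_k}^2\le4n\delta^2+2\bar r\delta\sqrt{24nL}=O(\bar r^2/\sqrt\Lambda). \qedhere
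\]
\end{proof}

We next compare $(u_k)$ with a stationary reversible chain. Replace $\beta$ by Barker's probability
\[
\beta'(u,w)=\big(1+e^{(F(w)-F(u))/\epsilon}\big)^{-1}.
\]
The quantity $e^{-F(u)/\epsilon}\beta'(u,w)$ is symmetric in $u$ and $w$. The new chain is therefore reversible for the probability density $q\propto e^{-F/\epsilon}$ on the ball of radius $\bar r$. Let $\sQ$ be its law when $u_0\sim q$, and let $\sP$ be the law under the algorithm.

\begin{lemma} \label{lem:change}
Every event $E$ determined by $u_0,\dots,u_n$ satisfies $\sP(E)^2\le T^{4d}\,\sQ(E)$. Moreover,
\[
\sP\big\{\max_kF(u_k)>40dL\epsilon\big\}\le T^{-13d}.
\]
\end{lemma}

\begin{proof}
We have $F\ge-\epsilon/2$ on the ball of radius $\bar r$, and $F\le\epsilon$ on the ball of radius $\delta$. So the initial law under $\sP$ has density at most $e^{3/2}(\bar r/\delta)^d\le e^{3/2}T^{2d}$ with respect to $q$.

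For each proposal, $\abs{F(w)-F(u)}/\epsilon\le\gamma\le1$. Thus $\abs{\beta-\beta'}\le\gamma^3/48$ and $\beta'\in[\frac14,\frac34]$. The $\chi^2$-divergence between the two acceptance decisions is at most $\gamma^6$, and the proposals have the same law. Consider the likelihood ratio of $\sP$ to $\sQ$ for the initial point, the proposals and the decisions. Its second moment under $\sQ$ is at most $e^{3/2}T^{2d}(1+\gamma^6)^n\le T^{4d}$. The Cauchy--Schwarz inequality gives the first claim.

The normalizing constant of $q$ is at least $e^{-1}$ times the volume of the ball of radius $\delta$. Hence $q\{F>40dL\epsilon\}\le eT^{-38d}$. By stationarity and a union bound, the event in the second claim has $\sQ$-probability at most $T^{-30d}$. Now apply the first claim.
\end{proof}

For $v\in\sR^d$ let $H(v)=\max_{k\le n}\abs{\ip{v,u_k}}$. The key lemma says that, in every direction, the error of $x^+$ is a small fraction of the range of $u$.

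\begin{lemma} \label{lem:estimate}
With probability at least $1-T^{-10}$, we have $\max_kF(u_k)\le40dL\epsilon$, $\abs{x^+-\theta^*}\le\bar r$, and
\[
\abs{\ip{v,x^+-\theta^*}}\le H(v)/100+\epsilon\qquad\text{for all }\abs v\le2 .
\]
\end{lemma}

\begin{proof}
Let $\omega=\theta^*-\hat\theta$, so $\abs\omega\le r$. Fix $\abs v\le2$ and $b\ge2\epsilon$, and let $\psi$ be the projection of $\sR$ onto $[-b,b]$.

\emph{Step 1: time reversal.} Define
\[
j(u,w)=\psi\big(\ip{v,(u+w)/2}\big)\ip{\omega,w-u},\qquad \phi(u)=\E_\sQ[j(u_0,u_1)\mid u_0=u].
\]
Then $j(u,w)=-j(w,u)$, and $\abs j\le br\delta$ on every transition. Consider the sums
\[
\sum_{k<n}\big(j(u_k,u_{k+1})-\phi(u_k)\big)\qquad\text{and}\qquad\sum_{k<n}\big(j(u_{k+1},u_k)-\phi(u_{k+1})\big).
\]
Under $\sQ$ the first is a sum of martingale differences. By reversibility so is the second, read backward in time. When the two are added, the $j$ terms cancel and leave $-2\sum_{k<n}\phi(u_k)+\phi(u_0)-\phi(u_n)$. Apply the Azuma--Hoeffding inequality to each sum. Outside an event of $\sQ$-probability at most $4T^{-31d}\le T^{-30d}$,
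\begin{equation} \label{eq:reversal}
\Big|\frac{4d}{n\delta^2}\sum_{k<n}\phi(u_k)\Big|\le\frac{4b}{n\epsilon}\big(\sqrt{62ndL}+1\big)=O(b/\sqrt\Lambda).
\end{equation}
By Lemma \ref{lem:change}, this fails with $\sP$-probability at most $T^{-13d}$.

\emph{Step 2: the form of $\phi$.} Suppose $\abs u\le\bar r/2$ and $\abs{\ip{v,u}}\le b-\epsilon$. Then neither the boundary nor the projection affects a step from $u$. Writing $\beta'=\beta'(u,u+\delta\xi)$,
\[
\phi(u)=\delta\ip{v,u}\,\E[\ip{\omega,\xi}\beta']+\frac{\delta^2}2\,\E[\ip{v,\xi}\ip{\omega,\xi}\beta'] .
\]
In the first term use $\beta'=\beta+O(\gamma^3)$ and \eqref{eq:drift}. In the second use $\beta'=\frac12+O(\gamma)$, $\E\xi\xi^\top=I/d$ and $\E\abs{\ip{v,\xi}\ip{\omega,\xi}}\le2r/d$. Since $dr/\delta=1/\epsilon$, we obtain
\begin{equation} \label{eq:phi}
\frac{4d}{\delta^2}\phi(u)=\ip{v,\omega}-\frac{\ip{v,u}\ip{\omega,G(u)}}\epsilon+O\Big(\frac{b\gamma^3}\epsilon+\gamma r\Big).
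\end{equation}
By \eqref{eq:scales}, the last term is $O(b/\Lambda)$.

\emph{Step 3: the rewards.} Let $W_k=s(R-\mu(\hat\theta;c,a))$ be the signed residual in round $k$, so that $x^+=\hat\theta+(n\epsilon)^{-1}\sum_{k<n}W_ku_k$. Let $\bar W_k$ be its conditional mean given the past. The particle $\vartheta_k$ is within $4\bar r$ of every point of the segment from $\hat\theta$ to $\theta^*$, and it has a conditional density. By \eqref{eq:envelope}, almost surely,
\[
\bar\mu(\theta^*,\vartheta_k)-\bar\mu(\hat\theta,\vartheta_k)=\ip{\omega,\nabla V(\vartheta_k)}+O(r\bar r).
\]
Multiplying by $s$ and averaging over $s$ and $\zeta$ gives
\begin{equation} \label{eq:residual}
\bar W_k=\ip{\omega,G(u_k)}+O(\epsilon/\Lambda).
\end{equation}
The differences $W_k-\bar W_k$ are conditionally $O(1)$-sub-Gaussian. So, with $\sP$-probability at least $1-T^{-13d}$,
\begin{equation} \label{eq:noise}
\Big|\frac1{n\epsilon}\sum_{k<n}\psi(\ip{v,u_k})(W_k-\bar W_k)\Big|=O\Big(\frac{b\sqrt{ndL}}{n\epsilon}\Big)=O(b/\sqrt\Lambda).
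\end{equation}
Suppose that \eqref{eq:reversal} and \eqref{eq:noise} hold, that $\max_k\abs{u_k}\le\bar r/2$, and that $H(v)\le b-\epsilon$. Put $z=x^+-\theta^*$. Combining \eqref{eq:reversal}--\eqref{eq:noise} gives $\ip{v,z}=O(b/\sqrt\Lambda)$, so $\abs{\ip{v,z}}\le b/200$.

\emph{Step 4: all directions.} Let $v$ range over an $(\epsilon/\bar r)$-net of the ball of radius $2$. Since $\epsilon/\bar r\ge\bar r\ge\Lambda/T$, the net can be chosen with at most $T^d$ points. Let $b$ range over the numbers $2\epsilon,4\epsilon,8\epsilon,\dots$ not exceeding $6\bar r$; there are at most $T$ of them. With probability at least $1-T^{-10}$, the events of Lemmas \ref{lem:cost} and \ref{lem:change} are favorable and \eqref{eq:reversal} and \eqref{eq:noise} hold for all these pairs.

For a net point $v$, choose the smallest $b\ge H(v)+\epsilon$. Step 3 gives $\abs{\ip{v,z}}\le(H(v)+\epsilon)/100$. Since $H$ is $\bar r$-Lipschitz, every $\abs v\le2$ satisfies
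\[
\abs{\ip{v,z}}\le\frac{H(v)+2\epsilon}{100}+\frac{\epsilon\abs z}{\bar r}.
\]
If $z\ne0$, taking $v=2z/\abs z$ shows $\abs z\le\bar r/25$. Substituting this bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:refine}]
We first show that $x^+$ is $(\Delta/2)$-accurate on the event of Lemma \ref{lem:estimate}. Fix $\vartheta,\vartheta'$ and write $g=\gap_{\theta^*}(\vartheta)$ and $g'=\gap_{\theta^*}(\vartheta')$. Let $f=\bar\mu(\cdot,\vartheta)-\bar\mu(\cdot,\vartheta')$ and $v=\nabla f(x)$. Lemma \ref{lem:geometry} and the accuracy of $x$ give $H(v)\le3\Delta+2g+2g'$. Both $x$ and $x^+$ are within $\bar r$ of $\theta^*$, and $\nabla f$ is $2$-Lipschitz. Hence
\[
\abs{f(x^+)-f(\theta^*)}\le\abs{\ip{v,x^+-\theta^*}}+4\bar r^2\le(\Delta+g+g')/10 .
\]
Taking $\vartheta'=\theta^*$ yields $g\le\frac{10}9\gap_{x^+}(\vartheta)+\Delta/9$ for every $\vartheta$. In particular, $\gap_{\theta^*}(x^+)\le\Delta/9$. Taking $\vartheta'=x^+$ then yields $\gap_{x^+}(\vartheta)\le\frac{11}{10}g+\Delta/9$. This proves the claim.

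The initial center $\hat\theta$ is $2r$-accurate, and so $\Lambda dLr$-accurate. There are at most $T$ phases. By induction, with probability at least $1-T^{-9}$, every center is $\Lambda dL\epsilon$-accurate for the current $\epsilon$. At termination $\epsilon<\bar r^2$. Since $\gap_x(x+y)\le2\abs y$, the output satisfies $\gap_{\theta^*}(x+y)\le4r^2+\Lambda dL\bar r^2$ for $\abs y\le r^2$. This implies the stated bound.

In each phase $n\le2\Lambda dL/\epsilon^2$, so the total length is at most $3\Lambda dL/\bar r^4\le r^{-4}$. By Lemma \ref{lem:cost}, the phases with accurate centers contribute expected regret at most
\[
\sum_{\text{phases}}\frac{4\Lambda^2d^2L^2}{\epsilon}\le\frac{8\Lambda^2d^2L^2}{\bar r^2}\le8r^{-2}.
\]
The other phases contribute at most $2r^{-4}T^{-9}\le1$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:analytic}} \label{app:main}

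The regret is always at most $2T$. We may therefore assume that Stages 1 and 2 end before round $T$ and that $T\ge D_0^{-2}$, since otherwise Theorem \ref{thm:main} is immediate. In particular, $r^2\le D_0$.

\begin{lemma} \label{lem:stage1}
With probability at least $1-2/T$, Stage 1 ends with $D(x)\le D_0/2$.
\end{lemma}

\begin{proof}
Given $x$ and $x'$, the $m$ differences $\ell(x')-\ell(x)$ are i.i.d., have mean $D(x)-D(x')$, and are bounded by $BM$ in absolute value. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ every average is within $D_0/8$ of its mean. On this event a replacement never increases $D(x)$, and a refusal implies $D(x)\le D(x')+D_0/4$. With probability at least $1-(1-p)^{L/p}\ge1-1/T$, some $x'$ has $D(x')\le D_0/4$.
\end{proof}

\begin{lemma} \label{lem:stage2}
If Stage 2 starts with $D(x)\le D_0/2$, then with probability at least $1-1/T$ it ends with $\dist(x,\calZ)\le r$.
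\end{lemma}

\begin{proof}
Suppose $D(x)\le D_0$. Let $z$ be a point of $\calZ$ nearest to $x$, and put $y=x-z$. Regularity gives $\abs y<\rho\le\kappa$ and $D(x)\ge\kappa\abs y^2$. Both $D$ and $\nabla D$ vanish at $z$, so Taylor's theorem gives $\ip{\nabla D(x),y}\ge2D(x)-\abs y^3\ge D(x)$. It follows that
\begin{equation} \label{eq:PL}
\abs{\nabla D(x)}^2\ge\kappa D(x).
\end{equation}

One round moves $x$ to $x'=x+\sigma\xi\tanh Z$, where $Z=\frac12[\ell(x+\sigma\xi)-\ell(x-\sigma\xi)]$ and $\abs Z\le\sigma M$. Let $g=\ip{\nabla D(x),\xi}$, and note that $\abs g\le\E M\le1$. Then
\[
D(x')-D(x)\le X:=\sigma g\tanh Z+\tfrac12\sigma^2\tanh^2Z,\qquad \abs X\le\sigma^2M(\abs g+\sigma).
\]
We have $\abs{\E[Z\mid\xi]+\sigma g}\le\sigma^2$, $\abs{\tanh Z-Z}\le Z^2$ and $\E[Z^2\mid\xi]\le2\sigma^2$. Therefore
\[
\E[X\mid\xi]\le-\sigma^2g^2+3\sigma^3\abs g+\sigma^4\le-\tfrac12\sigma^2g^2+6\sigma^4 .
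\]
Let $0<\lambda\le1/(64\sigma^2)$. Using $e^t\le1+t+\frac12t^2e^{\abs t}$ and $\E M^2e^{M/2}\le16$, we get
\[
\E[e^{\lambda X}\mid\xi]\le1+\lambda\E[X\mid\xi]+16\lambda^2\sigma^4(g^2+\sigma^2)\le1+\lambda\big(7\sigma^4-\tfrac14\sigma^2g^2\big).
\]
Now $\E g^2=\abs{\nabla D(x)}^2/d$. With $\eta=\kappa\sigma^2/(4d)$, inequality \eqref{eq:PL} gives
\[
\E e^{\lambda D(x')}\le\exp\big(\lambda(1-\eta)D(x)+7\lambda\sigma^4\big).
\]

Let $x_k$ be the particle after $k$ rounds, and let $\tau$ be the first $k$ with $D(x_k)>D_0$. Apply the last inequality repeatedly, backward in time, with $\lambda,\lambda(1-\eta),\lambda(1-\eta)^2,\dots$. This gives
\[
\E\big[e^{\lambda D(x_k)}\mathbf 1_{\{\tau\ge k\}}\big]\le\exp\big(\lambda(1-\eta)^kD_0/2+28\lambda d\sigma^2/\kappa\big).
\]
Take $\lambda=1/(64\sigma^2)$ and use Markov's inequality and a union bound. With probability at least $1-1/T$, all $k\le\tau$ in the stage satisfy
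\[
D(x_k)\le(1-\eta)^k\frac{D_0}2+\frac{28d\sigma^2}\kappa+192\sigma^2L\le(1-\eta)^k\frac{D_0}2+\frac{\kappa r^2}2 .
\]
The right side is at most $D_0$, so $\tau$ does not occur during the stage. At the end $(1-\eta)^k\le1/T$, and so $D(x_k)\le\kappa r^2<\kappa\rho^2$. Regularity gives $\dist(x_k,\calZ)\le r$.
\end{proof}

The survivor may be close to a point of $\calZ$ that is far from $\theta^*$. The next lemma shows that this is harmless.

\begin{lemma} \label{lem:equivalent}
Let $\theta^\circ\in\calZ$. Consider a procedure that, in each round, follows a particle that is independent of the current context and has a Lebesgue density given the past. Its law and its regret are the same under $\theta^\circ$ as under $\theta^*$.
\end{lemma}

\begin{proof}
Since $D(\theta^\circ)=0$ and $\pi_0$ has a positive density, $P_{\theta^\circ}(\cdot\,|\,c,A(\vartheta,c))=P_{\theta^*}(\cdot\,|\,c,A(\vartheta,c))$ for Lebesgue-almost every $\vartheta$ and almost every $c$. This proves the claim about the law. It also shows that, for almost every $\vartheta$,
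\[
V(\theta^\circ)-2\abs{\vartheta-\theta^\circ}\le\bar\mu(\theta^\circ,\vartheta)=\bar\mu(\theta^*,\vartheta)\le V(\theta^*).
\]
Let $\vartheta\to\theta^\circ$, and then exchange the roles of $\theta^\circ$ and $\theta^*$. We get $V(\theta^\circ)=V(\theta^*)$, so the regrets agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Up to absolute constants, Stage 1 takes at most $B^2L^2/(pD_0^2)$ rounds and Stage 2 takes at most $d^2L^2\kappa^{-3}\sqrt T$ rounds. Each round costs at most $2$.

By Lemmas \ref{lem:stage1} and \ref{lem:stage2}, with probability at least $1-3/T$ the input of \Refine{} is within $r$ of some $\theta^\circ\in\calZ$. Condition on such an input. Lemma \ref{lem:equivalent} applies to all later rounds because of the fresh perturbation $\zeta$, so we may take $\theta^\circ$ as the true parameter. By Proposition \ref{prop:refine}, the later rounds have expected regret at most
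\[
9r^{-2}+2\Lambda^3d^4L^3r^2T+2T^{-8}.
\]
The exceptional event contributes at most $6$. Substituting $r=T^{-1/4}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:analytic}]
Note that $\calZ=\Psi^{-1}(\Psi(\theta^*))$. Also $D(\theta)\ge\lVert\Psi(\theta)-\Psi(\theta^*)\rVert^2$, since KL divergence dominates squared Hellinger distance. Let $k$ be the largest rank of the derivative of $\Psi$. If $k=0$, then $\calZ=\sR^d$ and every parameter is regular. Otherwise let $S$ be the set where the rank is less than $k$. By analyticity, $S$ is a null set.

Each point outside $S$ has a neighborhood $U$ and a bounded linear map $\Pi:L^2(\nu)\to\sR^k$ such that $\Pi\Psi$ is a submersion on $U$. Every point of $S$ is a critical point of $\Pi\Psi:\sR^d\to\sR^k$. By Sard's theorem, $\Pi\Psi(S)$ is null in $\sR^k$. Its preimage under a submersion is null, so $\{\theta\in U:\Psi(\theta)\in\Psi(S)\}$ is null. Countably many such $U$ cover the complement of $S$. Hence $\calZ\cap S=\emptyset$ for almost every $\theta^*$.

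Fix such a $\theta^*$ and a point $z\in\calZ$, and choose $U$ and $\Pi$ at $z$. On $U$, the derivatives of $\Psi$ and $\Pi\Psi$ have the same kernel. So $\Psi$ is constant on the local fiber of $\Pi\Psi$ through $z$, and this fiber lies in $\calZ$. The implicit function theorem then gives, for $\theta$ near $z$,
\[
\dist(\theta,\calZ)\le C_z\abs{\Pi\Psi(\theta)-\Pi\Psi(z)}\le C_z\lVert\Pi\rVert\sqrt{D(\theta)} .
\]
By periodicity and compactness, one constant works on a neighborhood of $\calZ$, and $D$ is bounded away from zero outside that neighborhood. Thus $\theta^*$ is regular.

For large $T$, it follows that $\theta^*$ is $(1/L,1/L)$-regular. The set $\{D\le D_0/4\}$ contains the ball of radius $L^{-3/2}/2$ around $\theta^*$, whose prior mass eventually exceeds $L^{-2d}$. Theorem \ref{thm:main} gives $\Reg(T)=O(L^5\sqrt T+L^{2d+8})$.
\end{proof}

\section{Proofs of Theorem \ref{thm:irregular} and Proposition \ref{prop:lower}} \label{app:irregular}

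\begin{proof}[Proof of Theorem \ref{thm:irregular}]
Write $V^*=V(\theta^*)$. Call $V^*-\E[R_t\mid\text{past}]\ge0$ the \emph{cost} of round $t$. For the analysis, extend every trial to completion with fictitious rounds. A full trial has at most $2m$ rounds. By the maximal inequality for sub-Gaussian martingales, with probability at least $1-T^{-3}$ all its partial sums of $R_t-\E[R_t\mid\text{past}]$ are $O(\sqrt{mL})$ in absolute value, and hence at most $\Delta m/16$. At most $T$ trials are started. We assume this bound for all of them, at an expected cost of $O(1)$.

Call a trial \emph{good} if its total cost, when run to completion, is at most $\Delta m/8$. If $\abs{\hat\theta-\theta^*}\le r$, then Proposition \ref{prop:refine} and Markov's inequality show that, with probability at least $1/2$, this cost is at most $(36+2\Lambda^3d^4L^3)r^{-2}\le\Delta m/8$. So, given the past, each trial is good with probability at least $\frac12(r/(B\sqrt d))^d$. A level is completed without a good trial with probability at most $1/T$. There are $O(L)$ levels, so we may exclude this event at an expected cost of $O(L)$.

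We claim that each level starts with $V^*-2\Delta\le\alpha\le V^*$. This holds at the first level. Suppose it holds at some level. A good trial is then not abandoned, and its score is at least $V^*-\Delta/4$. The score of every completed trial is within $\Delta/8$ of the mean reward of following its $x+r^2\zeta$. So the best score lies in $[V^*-\Delta/4,V^*+\Delta/8]$, and following $x^\star+r^2\zeta$ costs at most $\Delta/2$ per round. The new target lies in $[V^*-\Delta/2,V^*]$. Since $\Delta$ is divided by $4$ at the next level, the claim follows.

Before the last real round of a trial, its sum of $\alpha-R_t$ is at most $\Delta m$. Its real cost is therefore at most $2m(V^*-\alpha)+\Delta m+\Delta m/16+2\le6\Delta m$. Up to a factor depending on $d$ and $B$, a level costs at most $L^4r^{-d-2}$, and the final rounds cost at most $L^3r^2T$. The level costs form a geometric sum, and the last $r$ is within a factor $2$ of $T^{-1/(d+4)}$. The theorem follows.
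\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
In part (a) set $N=1$. Let $k=\lceil4(NT)^{1/(d+4)}\rceil$ and $n=k^d$. Then $n\ge4N$, because $N\le T^{d/4}$. Split $[0,1]^d$ into $n$ equal cubes with centers $\theta_1,\dots,\theta_n$. Let $b_j$ be a smooth radial bump supported inside cube $j$, with $0\le b_j\le b_j(\theta_j)=g:=c_1/k^2$. If the absolute constant $c_1$ is small, the bumps can be chosen with first and second derivatives bounded by $1$. Rewards are Bernoulli.

For (a), there are $n$ actions and one context, and action $j$ has mean $\frac12+b_j(\theta)$. Say that a round \emph{touches} $j$ if action $j$ is played.

For (b), the context $c$ is uniform on $\{-1,1\}^n$, and action $a\in\{-1,1\}$ has mean $\frac12+a\sum_jc(j)b_j(\theta)$. Ties are broken in favor of $a=1$. A model call at a particle in cube $j$ reveals at most $c(j)$, and we let it reveal that bit. Say that a round \emph{touches} $j$ if such a call is made, before or after the action.

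In both cases let $T_j$ be the number of rounds that touch $j$, so $\sum_jT_j\le NT$. Let $\sP_j$ be the law of what the algorithm sees when $\theta^*=\theta_j$. Let $\sP_0$ be the law when rewards are independent fair coins. Under $\sP_j$, a round that does not touch $j$ reveals only conditionally fair bits. A round that touches $j$ reveals exactly one bit whose conditional probabilities are $\frac12\pm g$. In (b), this bit is whichever of $c(j)$ and the reward is revealed later. The chain rule gives $\mathrm{KL}(\sP_0\Vert\sP_j)\le4g^2\E_0T_j$. By Pinsker's and Jensen's inequalities,
\[
\frac1n\sum_j\E_jT_j\le\frac{NT}n+T\sqrt{\frac{2g^2NT}n}\le\frac T4+\sqrt2\,c_1T\le\frac T2 .
\]
Under $\sP_j$ in (a), each round that does not touch $j$ has regret $g$. In (b), each action chosen without seeing $c(j)$ has expected regret $g$, and there are at least $T-T_j$ such actions. So the regret averaged over $j$ is at least $gT/2$, which is of order $T(NT)^{-2/(d+4)}$.
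\end{proof}

\end{document}
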